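# Convex Distributed Approximation of the Quaternion Nuclear and Spectral Norms: With Polynomially Many Agents, the Largest Needs $n^2/\alpha^4$ Variables up to Logarithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In a quaternion distributed optimization problem (QDOP), each agent owns convex constraints, and affine equalities tie the agents together. This paper asks how small the local problems can be when the model contains the nuclear or spectral norm of an $n\times n$ matrix, as low-rank color image models do. The local constraints may be arbitrary convex sets, and the auxiliary variables and affine equalities are unrestricted. First, a network is converted into a sum of nonnegative kernels of low rank. Then a Gaussian correlation inequality is proved for such kernels. It follows that if $N$ agents with at most $k$ real variables each describe the unit ball of either norm within a factor $\alpha$, then $k\ge cn^2/(\alpha^4\ln^6(8nN))$ for an absolute constant $c>0$. For $1\le\alpha\le\sqrt n$, an explicit network has $N\le n^2$ and $k\le96n^2/\alpha^4$. A lower bound is also given for every unitarily invariant norm. For positive semidefinite matrices of unit trace, the optimal local size with polynomially many agents is $n^2/\alpha^2$ up to logarithms, for $1\le\alpha\le n-1$. The results also hold for real and complex matrices. They concern convex descriptions of a set, not iterative or nonconvex methods.

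**INDEX TERMS** Extended formulation, multi-agent system, nonsmooth convex optimization, nuclear norm, quaternion distributed optimization problem (QDOP).

## I. INTRODUCTION

A color image can be stored as one quaternion matrix, and its restoration is often posed as a large nonsmooth convex problem. Building on [2], [3], Li, Luan, Qin and Feng [1] proposed a quaternion-valued neurodynamic approach for solving such problems over a multi-agent system. Written in local variables, their problem is of the form

$$
\begin{aligned}
&\min\ \sum_{i=1}^N g_i(p_i)\\
&\text{s.t. } h_i(p_i)\le0,\quad i=1,\dots,N,\qquad D\boldsymbol p=d,
\end{aligned}\tag{1}
$$

where $p_i$ is the quaternion vector of agent $i$, $\boldsymbol p=\mathrm{col}(p_1,\dots,p_N)$, and $g_i,h_i$ are convex. The affine equalities include the consensus constraints.

One purpose of the network is to replace a large computation by small ones. This is the reason given for using it in the image example of [1], although each agent there keeps a full copy of the matrix variable. For that sparse model the copies are avoidable, and five real variables per agent suffice (Example 21). Low-rank image models use the quaternion nuclear norm instead [4]. This leads to the following question. *Can a nuclear norm constraint be shared among small agents, if every convex reformulation is allowed and even a large approximation error is accepted?*

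Reformulations with auxiliary variables are studied through the factorization theorem of [5], [6]. For exact descriptions, Fawzi [7] and Averkov [8] showed that a semidefinite constraint cannot be replaced by semidefinite constraints of smaller order. Saunderson [9] treated general cones. His theorem forces some local constraint to have at least about $n$ variables, whereas the matrix has about $n^2$ entries. For approximate descriptions, [10] and [11] bound the number of linear inequalities. The closest work is that of Song and Parrilo [12]. They proved that polynomially many semidefinite blocks of order $o(n/\log^2n)$ cannot approximate the unit-trace positive semidefinite matrices within a constant factor, even in Gaussian width.

However, these approximation bounds use the special form of the local constraints, while the functions in (1) are arbitrary convex functions. This paper answers the question in that generality. Its contributions are as follows.

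- For the nuclear and spectral norms and $1\le\alpha\le\sqrt n$, the least local dimension that achieves a factor $\alpha$ with polynomially many agents is $n^2/\alpha^4$ up to logarithms (Theorems 15 and 16). At constant accuracy, local dimension $n^{2-\varepsilon}$ requires $\exp(\Omega(n^{\varepsilon/6}))$ agents.
- For every unitarily invariant norm, polynomially many agents with $k$ variables improve on the approximation by a Frobenius ball by at most $k^{1/4}$, up to logarithms (Theorem 15 and Remark 18).
- For the unit-trace semidefinite constraint, the corresponding local dimension is $n^2/\alpha^2$ (Theorem 20). Unlike the bound in [9], this is nearly quadratic and survives approximation. Unlike those in [10]–[12], it covers all convex local constraints.

The main new tool is the correlation inequality in Theorem 13. Several surrounding ideas are borrowed. Testing a factorization on random and rank-one matrices by hypercontractivity comes from [11], [12]. Controlling the first Hermite level through the positivity of the Mehler kernel comes from the theory of $K$-convexity [13], [14]. The order $n^2/\alpha^4$ also appears in the bound of Li and Woodruff [15] for estimating the spectral norm from one random linear sketch. That bound does not apply to a network, which as a whole sees every entry and may use auxiliary variables.

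Section II collects the preliminaries, and Section III defines the model. Section IV proves the main results, Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. NOTATIONS

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$. The real part is $\mathcal R$, and $X^{\mathrm H}$ is the conjugate transpose. Matrices carry the real inner product $\langle X,Y\rangle=\mathcal R\,\mathrm{tr}(X^{\mathrm H}Y)$. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$. The spectral norm $\|X\|_{\mathrm{op}}$ is the largest singular value, and the nuclear norm $\|X\|_*$ is the sum of the singular values. See [16] for the quaternion singular value decomposition.

For a random vector $\xi$, write $\|\xi\|_{L^\rho}=(\mathbb E\|\xi\|^\rho)^{1/\rho}$. A standard Gaussian vector or matrix has independent real $N(0,1)$ entries. The letters $c,c_0,C$ denote positive absolute constants.

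### B. QUATERNION MATRIX NORMS

A norm $\nu$ on $\mathbb F^{n\times n}$ is unitarily invariant if $\nu(UXV)=\nu(X)$ for all unitary $U,V$. Its unit ball is $B_\nu$, and its dual norm is $\nu^*$.

**Definition 1:** For a unitarily invariant norm $\nu$, put $E_s=\mathrm{diag}(I_s,0)$ and

$$
\psi_\nu(s)=\frac{\nu(E_s)}{\sqrt s},\qquad
\Delta(\nu)=\max_{1\le s,m\le n}\frac{\psi_\nu(s)}{\psi_\nu(m)}.
$$

Thus $\Delta=1$ for the Frobenius norm, and $\Delta=\sqrt n$ for the nuclear and spectral norms.

**Proposition 2:** Let $\nu$ be unitarily invariant.

1) If $\mathrm{rank}\,X\le m$, then $\nu(X)\le\sqrt m\,\psi_\nu(m)\|X\|_{\mathrm{op}}$.
2) The norm $\nu^*$ is unitarily invariant, and $\psi_{\nu^*}=1/\psi_\nu$.

### C. NECESSARY DEFINITIONS AND LEMMAS

The symmetric Hermite tensors $H_j(g)$ are defined by

$$
e^{\langle u,g\rangle-\|u\|^2/2}=\sum_{j\ge0}\frac{\langle u^{\otimes j},H_j(g)\rangle}{\sqrt{j!}}.
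$$

In particular, $H_1(g)=g$ and $H_2(g)=(gg^{\mathrm T}-I)/\sqrt2$. For standard Gaussian $g$ and any tensor $f$ of order $j$,

$$
\mathbb E\langle f,H_j(g)\rangle^2\le\|f\|^2.\tag{2}
$$

**Lemma 3 ([17], [18]):**

1) (Mehler's formula.) Let $(g,y)$ be jointly Gaussian with standard marginals and $\mathbb E[yg^{\mathrm T}]=R$, where $\|R\|_{\mathrm{op}}<1$. For bounded measurable $a,b$,
$$
\mathbb E[a(g)b(y)]=\sum_{j\ge0}\big\langle R^{\otimes j}\,\mathbb E[a(g)H_j(g)],\ \mathbb E[b(y)H_j(y)]\big\rangle .
$$
The $j$th term has modulus at most $\|R\|_{\mathrm{op}}^j\|a\|_{L^2}\|b\|_{L^2}$.
2) (Hypercontractivity.) Let $Q$ be a polynomial of degree at most $j$ in independent standard Gaussians, or in independent uniform signs. Then $\|Q\|_{L^\rho}\le\rho^{j/2}\|Q\|_{L^2}$ for $\rho\ge2$.

Part 2) extends to polynomials with values in a Euclidean space, by the triangle inequality in $L^{\rho/2}$.

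**Lemma 4 ([19, Theorem 1.5], [20, Theorem 4.4.5]):**

1) Let $K$ be a real $d_1\times d_2$ matrix that depends linearly on a standard Gaussian vector. If $\mathbb EKK^{\mathrm T}\preceq rI$ and $\mathbb EK^{\mathrm T}K\preceq rI$, then
$$
\mathbb P(\|K\|_{\mathrm{op}}>\Lambda)\le(d_1+d_2)e^{-\Lambda^2/(2r)}.
$$
2) At least half of the matrices $M\in\{\pm1\}^{n\times n}$ satisfy $\|M\|_{\mathrm{op}}\le c_0\sqrt n$.

**Definition 5:** A kernel of rank at most $k$ is a function

$$
F(\omega,\omega')=\sum_{l=1}^ka_l(\omega)b_l(\omega')
$$

with real-valued $a_l,b_l$. On a product of two probability spaces, it is called $(k,\rho)$-admissible if the $a_l,b_l$ are bounded and measurable, $0\le F\le e^\rho$ almost surely, and $\mathbb EF\le1$.

Three operations preserve admissibility: multiplying by the indicator of an event in one factor, adjoining independent random variables to a factor, and conditioning on a $\sigma$-field in each factor. The last one replaces $a_l,b_l$ by their conditional expectations.

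Let $\xi$ and $\eta$ be integrable random vectors in the same Euclidean space, defined on the first and second factor, respectively. Then $\mathbb E[F\langle\xi,\eta\rangle]=\sum_l\langle\mathbb E[a_l\xi],\mathbb E[b_l\eta]\rangle$. Hence

$$
\mathbb E[F\langle\xi,\eta\rangle]=\mathbb E[F\langle\Pi\xi,\eta\rangle],\tag{3}
$$

where $\Pi$ is the orthogonal projector onto the span of the vectors $\mathbb E[a_l\xi]$. This projector is deterministic and has rank at most $k$.

**Lemma 6:** Let $\rho\ge2$ and let $F$ be $(k,\rho)$-admissible. Suppose that $\|\langle f,\xi\rangle\|_{L^\rho}\le\kappa_1\|f\|$ and $\|\langle f,\eta\rangle\|_{L^\rho}\le\kappa_2\|f\|$ for all $f$. Then

$$
|\mathbb E[F\langle\xi,\eta\rangle]|\le e\sqrt k\,\kappa_1\kappa_2 .
$$

**Definition 7:** A finite family $(A_s)$ of real $n\times n$ matrices is $r$-balanced if

$$
\Big\|\sum_sw_sA_s\Big\|\le\|w\|\ \text{ for all }w,\qquad\sum_sA_s^{\mathrm T}A_s\preceq rI.
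$$

**Lemma 8:** An orthonormal family $(A_s)$ of at most $k$ real $n\times n$ matrices can be written as $A_s=A_s'+A_s''$, where $(A_s')$ and $(A_s''^{\,\mathrm T})$ are both $\sqrt k$-balanced.

Proposition 2 and Lemmas 6 and 8 are proved in Appendices A, B and C.

## III. PROBLEM DESCRIPTION

Consider $N$ agents. Agent $i$ owns a variable $z_i\in\mathbb R^{k_i}$ and a convex set $C_i\subseteq\mathbb R^{k_i}$. A quaternion counts as four real variables. An additional block $z_0$, of any finite dimension, appears in no inequality and is not counted.

**Definition 9:** Let $k\ge1$. A set $\Omega$ has a $(k,N)$-formulation if

$$
\Omega=\{\pi(z):\ z=(z_0,\dots,z_N),\ z_i\in C_i\ (1\le i\le N),\ Dz=d\},\tag{4}
$$

where $\pi$ is real-affine, $D$ is real-linear, and $k_i\le k$ for $1\le i\le N$. For $\alpha\ge1$, the set $\Omega$ is an $\alpha$-approximation of $B_\nu$ if $B_\nu\subseteq\Omega\subseteq\alpha B_\nu$.

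The sets $C_i$ need not be smooth, closed, symmetric or efficiently computable. Since $D$ is arbitrary, a lower bound for (4) holds for every communication topology.

The next lemma is the factorization theorem of [5], [6] in the form needed here.

**Lemma 10:** Suppose that $\Omega\ne\emptyset$ has a $(k,N)$-formulation. Let $X$ range over $\Omega$, and let $\phi$ range over the affine functions that are nonnegative on $\Omega$. Then $(X,\phi)\mapsto\phi(X)$ is a sum of $N$ nonnegative kernels of rank at most $k+1$.

*Proof:* Let $Z$ be the set of feasible $z$, and let $Z_i$ be its projection to block $i$. Replacing each $C_i$ by $Z_i$ does not change $Z$. A relative interior point of $Z$ projects to a relative interior point of every $Z_i$ [21, Theorem 6.6]. So the multiplier theorem [21, Theorem 28.2] gives, for each $\phi$, a vector $\lambda$ with

$$
\phi(\pi(z))+\lambda^{\mathrm T}(Dz-d)\ge0\quad\text{for all }z_0\text{ and all }z_i\in Z_i .
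$$

The left side is affine and bounded below on a product set. It is therefore independent of $z_0$. After its constant term is distributed, it equals $\sum_{i=1}^N\phi_i(z_i)$, where $\phi_i$ is affine and nonnegative on $Z_i$.

For each $X\in\Omega$, choose $z(X)\in Z$ with $\pi(z(X))=X$. Then $\phi(X)=\sum_i\phi_i(z_i(X))$, and the $i$th term has rank at most $k_i+1$. ∎

Lemma 10 will be applied only to finitely many $X$ and $\phi$, so no measurable selection is needed.

## IV. MAIN RESULTS

### A. A CORRELATION INEQUALITY

Fix integers $n,k\ge1$ and a number $\rho\ge\ln(8n)$, so that $\rho>2$. Put

$$
r=\sqrt k,\qquad\Lambda=4\sqrt{r\rho}.
$$

Let $W$ be a standard Gaussian $n\times n$ matrix on the first factor. Let $x,y\in\mathbb R^n$ be independent standard Gaussian vectors on the second factor. Define

$$
\tau=\sup\{\mathbb E[F\,x^{\mathrm T}Wy]:\ F\text{ is }(k,\rho)\text{-admissible}\}.\tag{5}
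$$

By conditioning, $\tau$ does not depend on the underlying probability spaces. Clearly $0\le\tau\le e^\rho n$.

Lemma 6 gives $\tau\le e\rho^{3/2}k^{1/2}$, which would force only about $n$ variables per agent. The aim is to replace $k^{1/2}$ by $k^{1/4}$. To this end, $F$ is integrated against a correlated Gaussian law. One term of the resulting expansion is too large to be handled by Lemma 6, and it is bounded by a small multiple of $\tau$ itself.

One truncation estimate is used twice. Let $K$ satisfy the hypotheses of Lemma 4-1) with $d_1,d_2\le n^2$. Then $\mathbb P(\|K\|_{\mathrm{op}}>\Lambda)\le2n^2e^{-8\rho}\le e^{-6\rho}$. By the Cauchy–Schwarz inequality, every admissible $F$ and every $Q\in L^2$ satisfy

$$
\big|\mathbb E[F\,Q\,\mathbf 1_{\{\|K\|_{\mathrm{op}}>\Lambda\}}]\big|\le e^{-2\rho}\|Q\|_{L^2}\le\|Q\|_{L^2}/n.\tag{6}
$$

In the next two lemmas, $g\in\mathbb R^m$ is a standard Gaussian vector on the first factor, with $m\le n^2$. The matrices $J_1,\dots,J_n\in\mathbb R^{n\times m}$ satisfy

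$$
\sum_iJ_i^{\mathrm T}J_i\preceq I,\qquad\sum_iJ_iJ_i^{\mathrm T}\preceq rI.\tag{7}
$$

Write

$$
J(x)=\sum_ix_iJ_i,\qquad\mathcal J(B)=\sum_iJ_i^{\mathrm T}BJ_i,\qquad\mathcal C=\sum_iJ_i\otimes J_i .
$$

When tensors of order two are viewed as matrices, $\mathcal C$ is the adjoint of $\mathcal J$.

The matrix $\mathcal J(B)$ is the product of the block row $(J_1^{\mathrm T},\dots,J_n^{\mathrm T})$ and the block column $\mathrm{col}(BJ_1,\dots,BJ_n)$. By (7), the block row has spectral norm at most one. This gives the first inequality below, and taking traces gives the second:

$$
\mathcal J(B)^{\mathrm T}\mathcal J(B)\preceq\mathcal J(B^{\mathrm T}B),\qquad\|\mathcal J(B)\|^2\le r\|B\|^2.\tag{8}
$$

In particular, $\|\mathcal C\|_{\mathrm{op}}\le\sqrt r$.

**Lemma 11:** Under (7), every $(k,\rho)$-admissible $F$ satisfies

$$
\mathbb E[F\langle\mathcal CH_2(g),H_2(y)\rangle]\le4\Lambda\tau+\Lambda.
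$$

*Proof:* Adjoin an independent copy $\tilde g$ of $g$ to the first factor, and an independent copy $\tilde y$ of $y$ to the second. Put

$$
g_\pm=(g\pm\tilde g)/\sqrt2,\qquad y_\pm=(y\pm\tilde y)/\sqrt2 .
$$

These four vectors are independent and standard Gaussian. Averaging $g_+g_-^{\mathrm T}$ over $\tilde g$ gives $H_2(g)/\sqrt2$, and likewise for $y$. Since $F$ does not depend on $\tilde g,\tilde y$, the quantity to be bounded equals

$$
2\,\mathbb E\big[F\langle\mathcal C(g_+g_-^{\mathrm T}),\,y_+y_-^{\mathrm T}\rangle\big].
$$

By (3), there is a deterministic orthonormal family $(B_s)$ of at most $\min\{k,n^2\}$ real $n\times n$ matrices for which this equals

$$
2\,\mathbb E\Big[F\sum_s\big(g_+^{\mathrm T}\mathcal J(B_s)g_-\big)\big(y_+^{\mathrm T}B_sy_-\big)\Big].\tag{9}
$$

Split $B_s=B_s'+B_s''$ by Lemma 8, in the first bracket only. The sum in (9) becomes $Q'+Q''$, where

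$$
Q'=\sum_s(K^{\mathrm T}g_-)_s\;y_+^{\mathrm T}B_sy_-
$$

and $K$ is the matrix with columns $\mathcal J(B_s')^{\mathrm T}g_+$. From (7), (8) and Definition 7,

$$
\mathbb EKK^{\mathrm T}=\sum_s\mathcal J(B_s')^{\mathrm T}\mathcal J(B_s')\preceq\mathcal J\Big(\sum_sB_s'^{\,\mathrm T}B_s'\Big)\preceq rI,
$$

$$
w^{\mathrm T}(\mathbb EK^{\mathrm T}K)w=\Big\|\mathcal J\Big(\sum_sw_sB_s'\Big)\Big\|^2\le r\|w\|^2 .
$$

Moreover, $\|Q'\|_{L^2}^2=\mathbb E\|K\|^2\le rn^2$. By (6), the event $\|K\|_{\mathrm{op}}>\Lambda$ contributes at most $\sqrt r$ to $\mathbb E[FQ']$.

Let $K_0=\Lambda^{-1}K\mathbf 1_{\{\|K\|_{\mathrm{op}}\le\Lambda\}}$. Adjoin to the first factor a standard Gaussian vector $\gamma_0$ and a standard Gaussian element $W_0$ of the orthogonal complement of $\mathrm{span}(B_s)$, independent of each other and of everything else. Define

$$
\gamma=K_0^{\mathrm T}g_-+(I-K_0^{\mathrm T}K_0)^{1/2}\gamma_0,\qquad W'=\sum_s\gamma_sB_s+W_0 ,
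$$

where $\gamma_s$, $s\ge1$, are the coordinates of $\gamma$. Conditionally on $g_+$, the vector $\gamma$ is standard Gaussian. Hence $W'$ is a standard Gaussian matrix on the first factor. The terms containing $\gamma_0$ and $W_0$ average to zero, so (5) yields

$$
\mathbb E[FQ'\mathbf 1_{\{\|K\|_{\mathrm{op}}\le\Lambda\}}]=\Lambda\,\mathbb E[F\,y_+^{\mathrm T}W'y_-]\le\Lambda\tau .
$$

Thus $\mathbb E[FQ']\le\Lambda\tau+\sqrt r$.

Since $g_+^{\mathrm T}\mathcal J(B_s'')g_-=g_-^{\mathrm T}\mathcal J(B_s''^{\,\mathrm T})g_+$, the same argument with $g_+$ and $g_-$ exchanged bounds $\mathbb E[FQ'']$. Therefore (9) is at most $4\Lambda\tau+4\sqrt r\le4\Lambda\tau+\Lambda$. ∎

**Lemma 12:** Under (7), every $(k,\rho)$-admissible $F$ satisfies

$$
\mathbb E[F\langle J(x)g,y\rangle]\le16\rho\Lambda+1+\tau/4.
$$

*Proof:* After conditioning, assume that $F=\sum_la_l(g)b_l(x,y)$. Let $\chi(x)$ be the indicator of the event $\|J(x)\|_{\mathrm{op}}\le\Lambda$. Set

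$$
t=\frac1{8\rho\Lambda},\qquad T_j=\mathbb E\big[F\chi\,\langle J(x)^{\otimes j}H_j(g),H_j(y)\rangle\big].
$$

*Step 1: Positivity.* Fix $x$ with $\chi(x)=1$. The Gaussian law of $(g,y)$ with standard marginals and cross-covariance $-tJ(x)$ has a density. So, for almost every such $x$, the integral of $F$ against this law is nonnegative. Apply Mehler's formula and integrate over $x$. The series converges uniformly because $t\Lambda<1$ and the $a_l,b_l$ are bounded. Hence

$$
0\le\sum_{j\ge0}(-t)^jT_j,\qquad T_0\le1.\tag{10}
$$

*Step 2: Level two.* We have

$$
J(x)^{\otimes2}-\mathcal C=\sqrt2\sum_{i_1,i_2}H_2(x)_{i_1i_2}\,J_{i_1}\otimes J_{i_2}.
$$

The first inequality in (7) gives $\sum_{i_1,i_2}\|(J_{i_1}\otimes J_{i_2})f\|^2\le\|f\|^2$. By (2), applied to each coordinate,

$$
\|(J(x)^{\otimes2}-\mathcal C)f\|_{L^2}\le\sqrt2\,\|f\|.
$$

Apply Lemma 6 to the admissible kernel $F\chi$, with $\xi=H_2(g)$ and $\eta=(J(x)^{\otimes2}-\mathcal C)^{\mathrm T}H_2(y)$. Hypercontractivity allows $\kappa_1=\rho$ and $\kappa_2=\sqrt2\rho^2$. So this part of $T_2$ is at most $\sqrt2\,e\,r\rho^3\le(\rho\Lambda)^2$. Lemma 11 bounds the remaining part, and

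$$
T_2\le(\rho\Lambda)^2+4\Lambda\tau+\Lambda.\tag{11}
$$

*Step 3: Higher levels.* Let $f$ be a tensor of order $j\ge3$. Expand $(J(x)^{\otimes3}\otimes I)f$ by the identity

$$
x_{i_1}x_{i_2}x_{i_3}=\sqrt6\,H_3(x)_{i_1i_2i_3}+\delta_{i_1i_2}x_{i_3}+\delta_{i_1i_3}x_{i_2}+\delta_{i_2i_3}x_{i_1}.
$$

As in Step 2, the first term has $L^2$ norm at most $\sqrt6\|f\|$. Each other term applies $\mathcal C$ in two positions and $J(x)$ in one, so its $L^2$ norm is at most $\sqrt r\|f\|$. Since $r\ge1$, hypercontractivity gives

$$
\|(J(x)^{\otimes3}\otimes I)f\|_{L^\rho}\le6\rho^{3/2}\sqrt r\,\|f\|.
$$

Where $\chi=1$, each of the other $j-3$ copies of $J(x)$ has spectral norm at most $\Lambda$.

Apply Lemma 6 with $\xi=H_j(g)$ and $\eta=\chi\,(J(x)^{\mathrm T})^{\otimes j}H_j(y)$. Using hypercontractivity in $y$ for fixed $x$, we may take

$$
\kappa_1=\rho^{j/2},\qquad\kappa_2=6\rho^{(j+3)/2}\sqrt r\,\Lambda^{j-3}.
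$$

Since $(r\rho)^{3/2}=\Lambda^3/64$, it follows that

$$
|T_j|\le6e\,(r\rho)^{3/2}\rho^j\Lambda^{j-3}\le(\rho\Lambda)^j.\tag{12}
$$

*Step 4: Conclusion.* Substituting (11) and (12) into (10) gives

$$
tT_1\le1+\sum_{j\ge2}8^{-j}+t^2\Lambda+4t^2\Lambda\tau\le2+4t^2\Lambda\tau .
$$

Thus $T_1\le16\rho\Lambda+\tau/(2\rho)\le16\rho\Lambda+\tau/4$. Finally, $\|\langle J(x)g,y\rangle\|_{L^2}^2=\sum_i\|J_i\|^2\le m\le n^2$. By (6) with $K=J(x)$, removing $\chi$ costs at most $1$. ∎

**Theorem 13:** For $\rho\ge\ln(8n)$, every $(k,\rho)$-admissible kernel satisfies

$$
\mathbb E[F\,x^{\mathrm T}Wy]\le260\,\rho^{3/2}k^{1/4}.
$$

*Proof:* Apply (3) with $\xi=W$ and $\eta=xy^{\mathrm T}$. It gives an orthonormal family $A_1,\dots,A_m$, with $m\le\min\{k,n^2\}$, such that

$$
\mathbb E[F\,x^{\mathrm T}Wy]=\mathbb E\Big[F\sum_sg_s\,x^{\mathrm T}A_sy\Big],\qquad g_s=\langle A_s,W\rangle .
$$

The vector $g$ is standard Gaussian. Split $A_s=A_s'+A_s''$ by Lemma 8.

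Let $J(x)$ be the matrix with columns $A_s'^{\,\mathrm T}x$. Then $\sum_sg_sx^{\mathrm T}A_s'y=\langle J(x)g,y\rangle$, and (7) says exactly that $(A_s')$ is $r$-balanced. So Lemma 12 bounds this part. It also bounds the part containing $A_s''$, after $x$ and $y$ are exchanged.

Taking the supremum over $F$ yields $\tau\le32\rho\Lambda+2+\tau/2$. Since $\tau$ is finite, $\tau\le256\rho^{3/2}k^{1/4}+4$. ∎

### B. NORM CONSTRAINTS

**Proposition 14:** Let $\mathcal M$ contain a fraction $\mu>0$ of the matrices in $\{\pm1\}^{n\times n}$, and let $\beta>0$. Suppose that

$$
(M,(u,v))\mapsto\beta+u^{\mathrm T}Mv,\qquad M\in\mathcal M,\quad u,v\in\{\pm1\}^n,
$$

is a sum of $N$ nonnegative kernels of rank at most $k$. Then, for every $\rho\ge\ln(8nN)$,

$$
\beta\ge\frac{\mu\,n^2}{650\,\rho^{3/2}k^{1/4}}.
$$

*Proof:* Write $S=1+u^{\mathrm T}Mv/\beta=\sum_iF_i$. Nonnegativity at both $u$ and $-u$ gives $S\le2$. Extend $S$ and the $F_i$ by zero for $M\notin\mathcal M$. Then substitute the entrywise signs $M=\mathrm{sgn}\,W$, $u=\mathrm{sgn}\,x$ and $v=\mathrm{sgn}\,y$.

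The sign and the modulus of a standard Gaussian are independent, and the modulus has mean $\sqrt{2/\pi}$. Hence

$$
\mathbb ES=\mu,\qquad\mathbb E[S\,x^{\mathrm T}Wy]=\Big(\frac2\pi\Big)^{3/2}\frac{\mu n^2}{\beta}\ge\frac{\mu n^2}{2\beta}.
$$

Put $w_i=\mathbb EF_i+2e^{-\rho}$. Each $F_i/w_i$ is admissible, and $\sum_iw_i\le5/4$. Summing Theorem 13 over $i$ gives $\mu n^2/(2\beta)\le325\rho^{3/2}k^{1/4}$. ∎

**Theorem 15:** Let $\nu$ be a unitarily invariant norm on $\mathbb F^{n\times n}$. If an $\alpha$-approximation of $B_\nu$ has a $(k,N)$-formulation, then

$$
k\ge\frac{c\,\Delta(\nu)^4}{\alpha^4\ln^6(8nN)}.\tag{13}
$$

In particular, for the nuclear and spectral norms,

$$
k\ge\frac{c\,n^2}{\alpha^4\ln^6(8nN)}.\tag{14}
$$

*Proof:* Put $\rho=\ln(8nN)$ and $\psi=\psi_\nu$. For $Y\in B_{\nu^*}$, the function $\alpha+\langle\cdot,Y\rangle$ is nonnegative on $\alpha B_\nu$. By Lemma 10, the kernel

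$$
\alpha+\langle X,Y\rangle,\qquad X\in B_\nu,\quad Y\in B_{\nu^*},\tag{15}
$$

is a sum of $N$ nonnegative kernels of rank at most $k+1$.

Fix $1\le s\le m\le n$ and let $\ell=\lfloor m/s\rfloor$. For a real $\ell\times\ell$ matrix $A$, put $\iota(A)=\mathrm{diag}(A\otimes I_s,0)$. Let $\mathcal M$ be the set of $\ell\times\ell$ sign matrices of spectral norm at most $c_0\sqrt\ell$. For $M\in\mathcal M$ and $u,v\in\{\pm1\}^\ell$, define

$$
X=\frac{\iota(M)}{c_0\sqrt{\ell m}\,\psi(m)},\qquad Y=\frac{\psi(s)\,\iota(uv^{\mathrm T})}{\ell\sqrt s}.
$$

The ranks of $X$ and $Y$ are at most $m$ and $s$. So Proposition 2 gives $X\in B_\nu$ and $Y\in B_{\nu^*}$.

Since $\langle\iota(A),\iota(B)\rangle=s\langle A,B\rangle$, the restriction of (15) to these matrices is a positive multiple of $\beta+u^{\mathrm T}Mv$, where

$$
\beta=c_0\alpha\,\ell^{3/2}\sqrt{\frac ms}\,\frac{\psi(m)}{\psi(s)}\le\sqrt2\,c_0\alpha\,\ell^2\,\frac{\psi(m)}{\psi(s)}.
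$$

By Lemma 4-2), Proposition 14 applies in order $\ell$ with $\mu\ge1/2$. It gives

$$
\psi(s)/\psi(m)\le C\alpha\rho^{3/2}k^{1/4}.
$$

Transposing (15) exchanges $\nu$ and $\nu^*$ and preserves ranks. Since $\psi_{\nu^*}=1/\psi$, the same bound holds for $\psi(m)/\psi(s)$. Thus $\Delta(\nu)\le C\alpha\rho^{3/2}k^{1/4}$, which is (13). ∎

The matching construction uses standard semidefinite descriptions, split column by column as in chordal decomposition [22].

**Theorem 16:** Let $1\le\alpha\le\sqrt n$. The unit balls of the spectral and nuclear norms on $\mathbb F^{n\times n}$ each have an $\alpha$-approximation with a $(k,N)$-formulation in which $N\le n^2$ and $k\le96n^2/\alpha^4$.

*Proof:* Let $q=\lfloor\alpha^2\rfloor$. Split the rows of $X$ into $q$ blocks $X_b$, each with at most $s=\lceil n/q\rceil\le4n/\alpha^2$ rows. Then

$$
\max_b\|X_b\|_{\mathrm{op}}\le\|X\|_{\mathrm{op}}\le\sqrt q\,\max_b\|X_b\|_{\mathrm{op}},
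$$

and, by duality,

$$
\|X\|_*\le\sum_b\|X_b\|_*\le\sqrt q\,\|X\|_*.
$$

So it suffices to describe the sets $\{\max_b\|X_b\|_{\mathrm{op}}\le1\}$ and $\{\sum_b\|X_b\|_*\le\sqrt q\}$.

Let $x_{bj}$ be column $j$ of $X_b$. Give agent $(b,j)$ the constraint

$$
\begin{pmatrix}M_{bj}&x_{bj}\\x_{bj}^{\mathrm H}&\theta_{bj}\end{pmatrix}\succeq0.\tag{16}
$$

There are $nq\le n^2$ agents. Each has at most $(s+1)(2s+1)\le6s^2$ real variables.

For the spectral norm, impose $\theta_{bj}=1$ and $\sum_jM_{bj}=I$. This system is feasible exactly when $X_bX_b^{\mathrm H}\preceq I$ for all $b$.

For the nuclear norm, impose $M_{b1}=\dots=M_{bn}=:M_b$ and

$$
\sum_b\Big(\mathrm{tr}\,M_b+\sum_j\theta_{bj}\Big)=2\sqrt q .
$$

If $Y$ has the size of $X_b$, columns $y_j$ and $\|Y\|_{\mathrm{op}}\le1$, then (16) gives

$$
2\langle Y,X_b\rangle\le\sum_j\big(y_j^{\mathrm H}M_by_j+\theta_{bj}\big)\le\mathrm{tr}\,M_b+\sum_j\theta_{bj}.
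$$

Thus feasibility implies $\sum_b\|X_b\|_*\le\sqrt q$. Conversely, the choice $M_b=(X_bX_b^{\mathrm H})^{1/2}$ and $\theta_{bj}=((X_b^{\mathrm H}X_b)^{1/2})_{jj}$ satisfies (16) and has total $2\sum_b\|X_b\|_*$. Increasing one $\theta_{bj}$ then gives the required equality. ∎

The lower bound also applies when the norm is the objective of a QDOP.

**Corollary 17:** Consider (1) with at most $m\ge1$ quaternion variables per agent and with $d=d(X)$ affine in $X\in\mathbb H^{n\times n}$. Let $G(X)$ be its optimal value. If $\|X\|_*\le G(X)\le\alpha\|X\|_*$ for all $X$, then

$$
m\ge\frac{c\,n^2}{\alpha^4\ln^6(8nN)}.
$$

*Proof:* Give agent $i$ one more real variable $\theta_i$ and the constraint $g_i(p_i)\le\theta_i$. Add the equality $\sum_i\theta_i=2\alpha$, and take $z_0=X$. The set of feasible $X$ is a $2\alpha$-approximation of the nuclear norm ball, and it has a $(4m+1,N)$-formulation. Apply (14). ∎

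**Remark 18:** The quantity $\Delta(\nu)$ measures how far $\nu$ is from a multiple of the Frobenius norm. Clearly no Frobenius ball approximates $B_\nu$ within a factor below $\Delta(\nu)$. In the other direction, grouping the singular values dyadically gives

$$
\nu(X)\le\sum_j2^{j/2}\psi_\nu(2^j)\,\sigma_{2^j}(X)\le\sqrt{2\log_2(2n)}\,\big(\max_s\psi_\nu(s)\big)\|X\|.
$$

Together with the same bound for $\nu^*$, this shows that a Frobenius ball achieves the factor $2\Delta(\nu)\log_2(2n)$. Such a ball needs only two variables per agent. By (13), polynomially many agents with $k$ variables improve on it by at most $k^{1/4}$, up to logarithms.

**Remark 19:** The loss also occurs for typical linear objectives. Let $\Omega$ contain the nuclear norm ball and have a $(k,N)$-formulation. Let $\mathcal M$ consist of the sign matrices $M$ with $\inf_{X\in\Omega}\langle M,X\rangle\ge-\beta/n$. Apply Lemma 10 at the points $uv^{\mathrm T}/n$, and then Proposition 14. It follows that, for at least 99% of all sign matrices,

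$$
\inf_{X\in\Omega}\langle M,X\rangle\le-\frac{c\,n}{k^{1/4}\ln^{3/2}(8nN)}.
$$

The minimum over the nuclear norm ball itself is $-\|M\|_{\mathrm{op}}$, which is typically of order $-\sqrt n$.

### C. SEMIDEFINITE CONSTRAINTS

For $\alpha\ge1$, let

$$
\mathcal S_\alpha=\Big\{X=X^{\mathrm H}\in\mathbb F^{n\times n}:\ \mathrm{tr}\,X=1,\ X\succeq-\frac{\alpha-1}{n}I\Big\}.
$$

Then $\mathcal S_1$ is the set of unit-trace positive semidefinite matrices, and $\mathcal S_\alpha$ is its dilation by $\alpha$ about $I/n$.

**Theorem 20:** Let $1\le\alpha\le n-1$. If $\mathcal S_1\subseteq\Omega\subseteq\mathcal S_\alpha$ and $\Omega$ has a $(k,N)$-formulation, then

$$
k\ge\frac{(n-1)^2}{25\,\alpha^2\ln^4(8nN)}.
$$

Conversely, such a formulation exists with $N\le4n^4$ and $k\le18n^2/\alpha^2$.

*Proof:* *Lower bound:* Put $\rho=\ln(8nN)$, and let $u,v\in\{\pm1\}^n$ be independent and uniform. The point $uu^{\mathrm T}/n$ lies in $\Omega$, and $v^{\mathrm T}Xv+\alpha-1\ge0$ on $\Omega$. By Lemma 10,

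$$
S=\frac1\alpha\Big(\frac{\langle u,v\rangle^2}{n}+\alpha-1\Big)=\sum_{i=1}^NF_i,
$$

where the $F_i$ are nonnegative and have rank at most $k+1$.

Let $\Phi=\sum_{j<l}u_ju_lv_jv_l$. Then $S=1+2\Phi/(\alpha n)$, so $\mathbb ES=1$ and $\mathbb E[S\Phi]=(n-1)/\alpha$. Also $S\le n$. With $w_i=\mathbb EF_i+ne^{-\rho}$, each $F_i/w_i$ is $(k+1,\rho)$-admissible, and $\sum_iw_i\le9/8$.

Apply Lemma 6 with $\xi=(u_ju_l)_{j<l}$, $\eta=(v_jv_l)_{j<l}$ and $\kappa_1=\kappa_2=\rho$. It gives

$$
\frac{n-1}{\alpha}\le\frac{9e}{8}\sqrt{k+1}\,\rho^2\le5\sqrt k\,\rho^2 .
$$

*Upper bound:* Let $s=1+\lceil(n-1)/\alpha\rceil$, so that $2\le s\le\min\{n,3n/\alpha\}$. Put $\theta=(n-s)/(s-1)\le\alpha-1$ and $\delta=\dim_{\mathbb R}\mathbb F$. Let $U$ consist of $s$ randomly chosen columns of a Haar unitary matrix, and let $P=UU^{\mathrm H}$.

In the basis given by that unitary matrix, the map $X\mapsto PXP$ keeps a diagonal entry with probability $s/n$. It keeps an off-diagonal entry with probability $s(s-1)/(n(n-1))$. For a uniform unit vector $w\in\mathbb F^n$ and Hermitian $X$, the fourth moments of the sphere in $\mathbb R^{\delta n}$ give

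$$
n\,\mathbb E[(w^{\mathrm H}Xw)\,ww^{\mathrm H}]=\frac{2X+\delta\,\mathrm{tr}(X)I}{\delta n+2}.
$$

Therefore

$$
\mathbb E[PXP]=\frac{s(s-1)}{n(n-1)}\Big(X+\theta\,\frac{2X+\delta\,\mathrm{tr}(X)I}{\delta n+2}\Big).\tag{17}
$$

The Hermitian matrices form a real space of dimension less than $2n^2$. By Carathéodory's theorem, the linear map (17) is a convex combination of at most $4n^4$ maps $X\mapsto U_iU_i^{\mathrm H}XU_iU_i^{\mathrm H}$.

Give agent $i$ the variable $U_i^{\mathrm H}XU_i$ and require it to be positive semidefinite. This uses at most $2s^2$ real variables. Also impose $\mathrm{tr}\,X=1$. Every $X\in\mathcal S_1$ is feasible. For every feasible $X$, the right side of (17) is positive semidefinite, which implies $X\succeq-\theta I/n$. ∎

For semidefinite blocks, [12] gives a stronger dependence on $N$. The new feature of Theorem 20 is that the local sets are arbitrary.

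## V. ILLUSTRATIVE EXAMPLES

**Example 21:** The sparse color image model of [1] minimizes the entrywise norm $\|A\|_1$ subject to $\|u-DA\|^2\le\varepsilon$, where the image $u$ and the dictionary $D$ are given $n\times n$ quaternion matrices. Give one agent each constraint $\|A_{ij}\|_1\le\theta_{ij}$, and one agent each constraint $|R_{ij}|^2\le\eta_{ij}$. Impose $R=u-DA$ and $\sum\eta_{ij}=\varepsilon$, and minimize $\sum\theta_{ij}$. This is an exact reformulation with $N=2n^2$ and $k=5$.

**Example 22:** Replace the sparsity penalty by the nuclear norm, as in low-rank inpainting [4]. Suppose that a network must represent this penalty within a fixed factor, however large. By Corollary 17, polynomially many agents can do so only if one of them holds $\Omega(n^2/\log^6n)$ quaternions. If every agent holds $O(n)$ quaternions, the size of a few image rows, then $\exp(\Omega(n^{1/6}))$ agents are needed. With polynomially many agents of that size, the best achievable factor for the unit ball is $n^{1/4}$ up to logarithms, by Theorems 15 and 16.

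## VI. CONCLUSION

For polynomially many agents with arbitrary convex local constraints, this paper has determined the local dimension needed to approximate three basic matrix constraints, up to logarithmic factors. It is $n^2/\alpha^4$ for the nuclear and spectral norm balls when $1\le\alpha\le\sqrt n$. It is $n^2/\alpha^2$ for the unit-trace semidefinite constraint when $1\le\alpha\le n-1$. Hence no choice of convex penalties, auxiliary variables or topology gives a neurodynamic approach an accurate description of these sets by polynomially many small agents.

The bounds apply to a description that is fixed for the whole set. They do not restrict nonconvex factorizations, or algorithms that adapt their local subspaces to the data. The exact logarithmic factors remain open. Matching upper and lower bounds for the other Schatten norms are also not proved here.

## APPENDIX

### A. PROOF OF PROPOSITION 2

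1) By the singular value decomposition, assume that $X$ is real, diagonal and supported on the first $m$ positions. It is then a convex combination of the matrices $\|X\|_{\mathrm{op}}\,\mathrm{diag}(\pm1,\dots,\pm1,0,\dots,0)$ with $m$ signs. Each of these has norm $\|X\|_{\mathrm{op}}\nu(E_m)$.

2) Unitary multiplications preserve the inner product, so $\nu^*$ is unitarily invariant. Average $X$ over left and right multiplication by $\mathrm{diag}(I_s,\pm I)$, and then over conjugation by signed permutations of the first $s$ coordinates. The result is $(w/s)E_s$, where $w=X_{11}+\dots+X_{ss}$. Hence $|w|\,\nu(E_s)/s\le\nu(X)$. Since $\langle E_s,X\rangle=\mathcal R(w)$, this gives $\nu^*(E_s)\le s/\nu(E_s)$. The choice $X=E_s$ shows equality.

### B. PROOF OF LEMMA 6

Let $\rho'=\rho/(\rho-1)$. Then $\mathbb EF^{\rho'}\le e^{\rho(\rho'-1)}\mathbb EF\le e^{\rho'}$, so $\|F\|_{L^{\rho'}}\le e$. Take $\Pi$ from (3), and let $(f_l)$ be an orthonormal basis of its range. By independence and the triangle inequality in $L^{\rho/2}$,

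$$
\|\langle\Pi\xi,\eta\rangle\|_{L^\rho}\le\kappa_2\|\Pi\xi\|_{L^\rho}\le\kappa_2\Big(\sum_l\|\langle f_l,\xi\rangle\|_{L^\rho}^2\Big)^{1/2}\le\sqrt k\,\kappa_1\kappa_2 .
$$

Hölder's inequality completes the proof.

### C. PROOF OF LEMMA 8

Put $r=\sqrt k$. The matrix $\sum_sA_sA_s^{\mathrm T}$ has trace at most $k$. So its spectral projector $P$ for the eigenvalues above $r$ has rank at most $r$. Set $A_s'=PA_s$ and $A_s''=(I-P)A_s$.

Both families satisfy the first condition of Definition 7, and $\sum_sA_s''A_s''^{\,\mathrm T}\preceq rI$ by the choice of $P$. Let $(u_l)$ be an orthonormal basis of the range of $P$, and let $v$ be a unit vector. Bessel's inequality gives

$$
\sum_s\|A_s'v\|^2=\sum_l\sum_s\langle A_s,u_lv^{\mathrm T}\rangle^2\le\mathrm{rank}\,P\le r.
$$

Thus $\sum_sA_s'^{\,\mathrm T}A_s'\preceq rI$.

## REFERENCES

[1] G. Li, L. Luan, S. Qin, and J. Feng, "A neurodynamic approach to nonsmooth quaternion distributed convex optimization with inequality and affine equality constraints," *IEEE Access*, vol. 10, 2022, doi: 10.1109/ACCESS.2022.3180366.

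[2] Y. Liu, Y. Zheng, J. Lu, J. Cao, and L. Rutkowski, "Constrained quaternion-variable convex optimization: A quaternion-valued recurrent neural network approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 3, 2020.

[3] Z. Xia, Y. Liu, J. Lu, J. Cao, and L. Rutkowski, "Penalty method for constrained distributed quaternion-variable optimization," *IEEE Trans. Cybern.*, vol. 51, no. 11, 2021.

[4] Z. Jia, M. K. Ng, and G.-J. Song, "Robust quaternion matrix completion with applications to image inpainting," *Numer. Linear Algebra Appl.*, vol. 26, 2019.

[5] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, no. 3, 1991.

[6] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, no. 2, 2013.

[7] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Math. Program.*, vol. 175, 2019.

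[8] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM J. Appl. Algebra Geom.*, vol. 3, no. 1, 2019.

[9] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," *SIAM J. Optim.*, vol. 30, no. 1, 2020, arXiv:1902.06401.

[10] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Math. Oper. Res.*, vol. 40, no. 3, 2015.

[11] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Math. Oper. Res.*, vol. 46, no. 4, 2021.

[12] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," *Math. Program.*, vol. 198, 2023, arXiv:2105.02080.

[13] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[14] W. Banaszczyk, A. E. Litvak, A. Pajor, and S. J. Szarek, "The flatness theorem for nonsymmetric convex bodies via the local theory of Banach spaces," *Math. Oper. Res.*, vol. 24, no. 3, 1999.

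[15] Y. Li and D. P. Woodruff, "Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings," in *Proc. APPROX/RANDOM*, 2016.

[16] F. Zhang, "Quaternions and matrices of quaternions," *Linear Algebra Appl.*, vol. 251, 1997.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

[20] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge Univ. Press, 2018.

[21] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[22] L. Vandenberghe and M. S. Andersen, "Chordal graphs and semidefinite optimization," *Found. Trends Optim.*, vol. 1, no. 4, 2015.
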